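# The Dimension of Deep Belief Networks and Deep Boltzmann Machines: An Exact Formula

Claude

*Autonomous unpublished manuscript*

## Abstract

How many degrees of freedom does a deep generative network have? We answer this for fully connected layered networks of binary stochastic units, including sigmoid belief networks, deep belief networks and deep Boltzmann machines. A layer of $n$ units placed below a layer of $w$ units raises the dimension of the model by exactly $n(w+1)$, up to the cap $2^n-1$. This holds at every depth and for all widths, and it gives a closed formula for the dimension. A network is therefore generically finitely identifiable if and only if no layer has too few states to carry the parameters above it. Networks of width $n$ become full-dimensional at exactly the depth predicted by parameter counting. For one undirected layer, the formula is the Cueto–Morton–Sturmfels conjecture, proved by Montúfar and Morton. The extension to arbitrary depth rests on an interpolation theorem that allows the upper network to have an unknown tangent space.

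## 1. Introduction

A model with hidden variables can have fewer degrees of freedom than parameters. A mixture of three product distributions on four bits, for example, has 14 parameters and dimension 13. The dimension determines whether the Fisher information can be nonsingular and whether the model can contain an open set of distributions. It also replaces the parameter count in model selection at regular points (Geiger, Heckerman, and Meek 1996).

For the restricted Boltzmann machine (RBM), Cueto, Morton, and Sturmfels (2010) conjectured that no such defect occurs, and Montúfar and Morton (2017) proved it. To our knowledge, the corresponding problem for deep networks has remained open. It bears directly on the value of depth. Le Roux and Bengio (2008) asked whether adding a layer makes a deep belief network strictly more expressive. Montúfar (2014) named dimension defects as one reason why narrow networks might need more layers than parameter counting suggests.

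The difficulty is that a new layer contributes two families of tangent vectors. It transports the tangent space of the network above, and it adds derivatives in its own weights. Both families depend on the same weights, and the first has no usable description. We compare them in a limit where the layer outputs zero with probability approaching one. We then remove the output units one at a time. Each removal divides the rank problem in two along a half-space of the hidden cube, and we choose the half-space so that both parts are exactly square.

We make three contributions. First, we determine the dimension of every fully connected layered binary network, directed or undirected. Second, we prove the interpolation theorem behind this formula. Third, we obtain exact thresholds for finite identifiability and for the depth at which the dimension stops growing.

## 2. Related Work

Sigmoid belief networks (Neal 1992), deep belief networks (Hinton, Osindero, and Teh 2006) and deep Boltzmann machines (Salakhutdinov and Hinton 2009) are universal approximators when they are narrow and sufficiently deep (Sutskever and Hinton 2008; Le Roux and Bengio 2010; Montúfar and Ay 2011; Montúfar 2015). At width $n$, these constructions use at least order $2^n/n$ layers, whereas parameter counting requires only order $2^n/n^2$. They do not determine the dimension at smaller depths.

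Geiger, Heckerman, and Meek (1996) identified the effective dimension with a Jacobian rank and computed it for small networks. Tensor methods prove identifiability up to relabeling for many latent models (Allman, Matias, and Rhodes 2009). These include deep models whose widths shrink geometrically away from the data (Gu and Dunson 2023; Lee and Gu 2025). Their conclusion is stronger than finite identifiability, but their width conditions exclude equal and expanding hidden layers.

Our proof uses ideas from the study of secant varieties. Splitting a rank problem along one tensor factor is the induction of Abo, Ottaviani, and Peterson (2009). Bounding dimensions through half-spaces is the tropical method of Draisma (2008), applied to RBMs by Cueto, Morton, and Sturmfels (2010). The simplest case of our interpolation theorem resembles the rank-preserving matrices of Gabizon and Raz (2008). In secant problems the points move independently. Here up to $2^w$ points are controlled by $w$ weight vectors, and they enter through an arbitrary subspace.

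The nearest earlier result is that of Montúfar and Morton (2017). They bound the Jacobian rank of an RBM by that of a mixture model and apply the theorem of Catalisano, Geramita, and Gimigliano (2011). Our argument reduces to such a comparison when there is one hidden layer. The new step accounts for the directions supplied by all higher layers.

## 3. Problem Setup, Assumptions, and Notation

### 3.1 Problem Setup

Write $Q_n=\{0,1\}^n$. An architecture is a list of positive integers $(n_0,\dots,n_L)$, where layer $0$ is visible and layer $L$ is the top. We define positive vectors $m_l\in\mathbb R^{Q_{n_l}}$ by

$$
m_L(h)=e^{c+b_L\cdot h},\qquad m_l(v)=\sum_{h\in Q_{n_{l+1}}}K_l(v,h)\,m_{l+1}(h).
$$

Each layer $l<L$ has biases $b_l\in\mathbb R^{n_l}$ and weights $W_l\in\mathbb R^{n_l\times n_{l+1}}$. Its kernel is one of

$$
K_l(v,h)=e^{v\cdot(b_l+W_lh)}\quad\text{(undirected)},\qquad
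K_l(v,h)=\frac{e^{v\cdot(b_l+W_lh)}}{\prod_i\big(1+e^{(b_l+W_lh)_i}\big)}\quad\text{(directed)}.
$$

The model $\mathcal M$ is the set of distributions $p_\theta=m_0/\sum_v m_0(v)$, where $\theta$ collects the weights and biases. The auxiliary scale $c$ does not affect $p_\theta$.

If all layers are directed, $\mathcal M$ is a sigmoid belief network. If all are undirected, it is a deep Boltzmann machine. If only $K_{L-1}$ is undirected, it is a deep belief network. Put

$$
P_l=\sum_{j<l}n_j(n_{j+1}+1),\qquad P=P_L+n_L .
$$

Thus $P_l$ counts the parameters below layer $l$, and $P$ counts all of them.

The map $\theta\mapsto p_\theta$ is rational in the exponentials of the parameters. Hence $\mathcal M$ is semialgebraic, and $\dim\mathcal M$ is the maximal rank of the Jacobian. That rank is attained on a dense open set of full measure.

### 3.2 Assumptions

Consecutive layers are fully connected, and their parameters are free. We assume nothing about the widths, the depth or the order of the layer types. Apart from elementary facts about semialgebraic sets, we use one external result.

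**Fact 1** (Catalisano, Geramita, and Gimigliano 2011, with Terracini's lemma). *The tangent spaces to the cone of rank-one tensors in $(\mathbb C^2)^{\otimes n}$ at $k$ general points span a space of dimension $\min\{k(n+1),2^n\}$. The only exception is $(n,k)=(4,3)$, where the dimension is $14$.*

### 3.3 Notation

**Layer dimensions.** Let $D_l$ be the maximal Jacobian rank of $m_l$, with $c$ included among the parameters. Then $D_L=n_L+1$ and $D_0=\dim\mathcal M+1$.

**The hidden cube.** Let $\delta_h\in\mathbb R^{Q_w}$ be the point mass at $h$, and let $\Delta_B=\operatorname{span}\{\delta_h:h\in B\}$. The *corner* of $Q_w$ is $C_w=\{0,e_1,\dots,e_w\}$. A *half-space* is a set $\{h\in Q_w:\lambda(h)>0\}$, where $\lambda$ is affine and has no zero on $Q_w$. After a small perturbation, $\lambda$ may be assumed injective on $Q_w$.

**Interpolation ranks.** For $A\in\mathbb R_{>0}^{r\times w}$, define

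$$
s_A(h)=\bigotimes_{i=1}^r\Big(1,\ \prod_{j}A_{ij}^{h_j}\Big)\in\mathbb R^{Q_r},
\qquad E_A\zeta=\sum_{h\in Q_w}\zeta(h)\,s_A(h).
$$

Let $M_i$ multiply the coordinate indexed by $v\in Q_r$ by $v_i$. The tangent space to the rank-one tensors at $s_A(h)$ is

$$
T_A(h)=\operatorname{span}\{s_A(h),M_1s_A(h),\dots,M_rs_A(h)\}.
$$

For a set $B\subseteq Q_w$ of *marked* vertices and a subspace $Z\supseteq\Delta_B$ of $\mathbb R^{Q_w}$, put

$$
R_r(Z,B)=\max_A\ \dim\Big(E_AZ+\sum_{h\in B}T_A(h)\Big).
$$

The maximum is attained outside a proper algebraic set, so finitely many such maxima can be attained by a single $A$.

## 4. The Dimension of Layered Networks

### 4.1 Main Theorem: An Exact Dimension Formula

**Theorem 1 (Dimension).** *For every architecture and every choice of layer types,*

$$
D_l=\min\{D_{l+1}+n_l(n_{l+1}+1),\ 2^{n_l}\}\qquad(0\le l<L). \tag{1}
$$

*Consequently,*

$$
\dim\mathcal M=\min\Big\{P,\ \min_{0\le l<L}\big(2^{n_l}-1+P_l\big)\Big\}. \tag{2}
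$$

Each term in (2) is an evident upper bound, because everything above layer $l$ acts through one distribution on $Q_{n_l}$. The theorem says that these bottlenecks are the only source of lost dimension. In particular, directed and undirected networks with the same widths have the same dimension.

### 4.2 Interpolation with an Unknown Subspace

Appendix A reduces (1) to a lower bound on $R_n(Z,C_w)$, where $Z$ is a limit of tangent spaces of the upper network. We know only the dimension of $Z$ and that it contains the point masses of the corner. The next theorem needs no further information.

**Theorem 2 (Interpolation).** *Let $B\subseteq C_w$ have $k$ elements. Let $Z\subseteq\mathbb R^{Q_w}$ be a subspace that contains $\Delta_B$ and at least one point mass. Suppose that*

$$
k\le1\qquad\text{or}\qquad(k+1)(r+1)\le2^r. \tag{3}
$$

*Then $R_r(Z,B)=\min\{\dim Z+rk,\ 2^r\}$.*

The proof, in Appendix B, is elementary. It gives (1) whenever $(n_{l+1}+2)(n_l+1)\le2^{n_l}$. Fact 1 is needed only for the other pairs of widths.

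### 4.3 Identifiability and Depth

**Corollary 1 (Finite identifiability).** *The following are equivalent.*

1. *$P-P_l\le2^{n_l}-1$ for every $l<L$.*
2. *$\dim\mathcal M=P$.*
3. *The Fisher information of $p_\theta$ is nonsingular for almost every $\theta$.*
4. *For almost every $\theta$, only finitely many $\theta'$ satisfy $p_{\theta'}=p_\theta$.*

**Corollary 2 (Exact saturation depth).** *Suppose that all layers have width $n$. Then*

$$
\dim\mathcal M=\min\{Ln(n+1)+n,\ 2^n-1\}.
$$

*The model contains an open subset of the probability simplex if and only if*

$$
L\ \ge\ L_n:=\Big\lceil\frac{2^n-n-1}{n(n+1)}\Big\rceil .
$$

*If $L<L_n$, almost every parameter vector at depth $L+1$ gives a distribution outside the closure of the depth-$L$ model.*

The last statement answers the question of Le Roux and Bengio (2008) at every depth below $L_n$.

These results have two limits. Corollary 1 does not assert that the finitely many equivalent parameters are relabelings of one another. Corollary 2 does not assert universal approximation at depth $L_n$.

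## 5. Examples

The following values come from (2). They apply to all three kinds of network.

| Widths $(n_0,\dots,n_L)$ | Parameters | Dimension | Active bound |
|---|---:|---:|---|
| $(784,500,1000)$ | 894,284 | 894,284 | parameter count |
| $(784,500,500,2000)$ | 1,645,784 | 1,645,784 | parameter count |
| $(20,5,20)$ | 245 | 151 | layer 1 |
| width 10, $L=9$ | 1,000 | 1,000 | parameter count |
| width 10, $L=10$ | 1,110 | 1,023 | visible layer |

The first two rows are standard image architectures, with label units omitted. Their top layers expand, and both are generically finitely identifiable.

## 6. Conclusion

The dimension of a fully connected layered binary network is determined by its parameter counts and the numbers of states of its layers. Each added layer contributes all of its parameters until the dimension reaches that of its simplex. This fixes the exact ranges of finite identifiability and full dimension for sigmoid belief networks, deep belief networks and deep Boltzmann machines.

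## References

- Abo, H.; Ottaviani, G.; and Peterson, C. 2009. Induction for secant varieties of Segre varieties. *Trans. Amer. Math. Soc.* 361.
- Allman, E.; Matias, C.; and Rhodes, J. 2009. Identifiability of parameters in latent structure models with many observed variables. *Ann. Statist.* 37.
- Catalisano, M. V.; Geramita, A. V.; and Gimigliano, A. 2011. Secant varieties of $\mathbb P^1\times\cdots\times\mathbb P^1$ ($n$-times) are not defective for $n\ge5$. *J. Algebraic Geom.* 20.
- Cueto, M. A.; Morton, J.; and Sturmfels, B. 2010. Geometry of the restricted Boltzmann machine. *Contemp. Math.* 516.
- Draisma, J. 2008. A tropical approach to secant dimensions. *J. Pure Appl. Algebra* 212.
- Gabizon, A.; and Raz, R. 2008. Deterministic extractors for affine sources over large fields. *Combinatorica* 28.
- Geiger, D.; Heckerman, D.; and Meek, C. 1996. Asymptotic model selection for directed networks with hidden variables. *UAI*.
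- Gu, Y.; and Dunson, D. 2023. Bayesian pyramids: Identifiable multilayer discrete latent structure models for discrete data. *J. R. Stat. Soc. B* 85.
- Hinton, G.; Osindero, S.; and Teh, Y. W. 2006. A fast learning algorithm for deep belief nets. *Neural Comput.* 18.
- Le Roux, N.; and Bengio, Y. 2008. Representational power of restricted Boltzmann machines and deep belief networks. *Neural Comput.* 20.
- Le Roux, N.; and Bengio, Y. 2010. Deep belief networks are compact universal approximators. *Neural Comput.* 22.
- Lee, S.; and Gu, Y. 2025. Deep discrete encoders: Identifiable deep generative models for rich data with discrete latent layers. arXiv preprint.
- Montúfar, G. 2014. Universal approximation depth and errors of narrow belief networks with discrete units. *Neural Comput.* 26.
- Montúfar, G. 2015. Deep narrow Boltzmann machines are universal approximators. *ICLR*.
- Montúfar, G.; and Ay, N. 2011. Refinements of universal approximation results for deep belief networks and restricted Boltzmann machines. *Neural Comput.* 23.
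- Montúfar, G.; and Morton, J. 2017. Dimension of marginals of Kronecker product models. *SIAM J. Appl. Algebra Geom.* 1.
- Neal, R. 1992. Connectionist learning of belief networks. *Artif. Intell.* 56.
- Salakhutdinov, R.; and Hinton, G. 2009. Deep Boltzmann machines. *AISTATS*.
- Sutskever, I.; and Hinton, G. 2008. Deep, narrow sigmoid belief networks are universal approximators. *Neural Comput.* 20.

## Appendix A. Preliminary Reductions

We repeatedly use lower semicontinuity of rank: if $X_t\to X$, then $\operatorname{rank}X_t\ge\operatorname{rank}X$ for all large $t$.

Fix $l<L$, and write $n=n_l$ and $w=n_{l+1}$. For $\mu\in\mathbb R^{Q_w}$, let $Y_\mu=\operatorname{span}\{\mu,h_1\mu,\dots,h_w\mu\}$, where $h_j\mu$ is the vector $h\mapsto h_j\mu(h)$.

**Lemma 1 (Zero-output limit).** *Fix the parameters of $m_{l+1}$. Let $\mu$ be its value and $Z$ the image of its Jacobian. For either layer type and every $A\in\mathbb R_{>0}^{n\times w}$,*

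$$
D_l\ \ge\ \dim\Big(E_AZ+\sum_{i=1}^nM_iE_AY_\mu\Big). \tag{4}
$$

*Proof.* Drop the index $l$ from $K$, $b$ and $W$, and set $W_{ij}=\log A_{ij}$. The Jacobian image of $m_l$ is spanned by $KZ$ and the vectors $(\partial_{b_i}K)\mu$ and $(\partial_{W_{ij}}K)\mu$. For an undirected layer with $b=0$, these are $E_AZ$, $M_iE_A\mu$ and $M_iE_A(h_j\mu)$.

For a directed layer, let $\sigma_i(h)$ be the conditional probability that $v_i=1$. Then

$$
\partial_{b_i}K=(v_i-\sigma_i(h))K,\qquad\partial_{W_{ij}}K=h_j(v_i-\sigma_i(h))K .
$$

Set every $b_i=\log\varepsilon$, and multiply row $v$ by $\varepsilon^{-\sum_iv_i}$. As $\varepsilon\to0$, the rescaled kernel tends to $E_A$ and $\sigma_i(h)\to0$. The rescaled columns therefore converge to those of the undirected case. ∎

**Lemma 2 (Reduction to the corner).** *There is a subspace $Z\supseteq\Delta_{C_w}$ of dimension $D_{l+1}$ such that $D_l\ge R_n(Z,C_w)$.*

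*Proof.* Let $x_j$ be the exponential of the $j$th bias of layer $l+1$, and let $\eta$ collect the other parameters of $\mu=m_{l+1}$. For every layer type, including the top,

$$
\mu(h)=G_h(x,\eta)\prod_jx_j^{h_j},
$$

where $G_h$ is analytic and positive near $x=0$.

Fix $\eta_0$. Parameters of maximal rank are dense, so we can choose a sequence of them with $x\to0$ and $\eta\to\eta_0$. Along a subsequence, orthonormal bases of the Jacobian images converge to a basis of a space $Z$ of dimension $D_{l+1}$. With $G$ evaluated at $(0,\eta_0)$, we have

$$
\mu\to G_0\delta_0,\qquad
x_j^{-1}h_j\mu\to G_{e_j}\delta_{e_j},\qquad
\partial_{x_j}\mu\to G_{e_j}\delta_{e_j}+(\partial_{x_j}G_0)\delta_0 .
$$

The vectors $\mu=\partial_c\mu$ and $\partial_{x_j}\mu$ lie in the Jacobian image, so $Z\supseteq\Delta_{C_w}$. The first two limits show that a basis of $Y_\mu$ converges to a basis of $\Delta_{C_w}$. Passing to the limit in (4), for each fixed $A$, proves the claim. ∎

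## Appendix B. Proof of the Interpolation Theorem

For $Z\supseteq\Delta_B$, put $Z^0=\{\zeta\in Z:\zeta|_B=0\}$, so that $Z=\Delta_B\oplus Z^0$. For $U\subseteq Q_w$, define

$$
\rho(U)=\dim\{\zeta|_U:\zeta\in Z^0\}.
$$

Adding one vertex to $U$ increases $\rho$ by $0$ or $1$. Marked vertices do not affect $\rho$.

**Lemma 3 (Removing one output unit).** *Let $r\ge1$, let $U$ be a half-space, and put*

$$
Z^-=\Delta_B\oplus\{\zeta\in Z^0:\zeta|_U=0\}.
$$

*There is a set $H\subseteq U\setminus B$ of $\rho(U)$ vertices such that*

$$
R_r(Z,B)\ \ge\ R_{r-1}(Z^-,B\setminus U)+R_{r-1}(\Delta_{B\cup H},B\cap U). \tag{5}
$$

*Proof.* Write $U=\{\lambda>0\}$, where $\lambda(h)=\lambda_0+\sum_j\lambda_jh_j$ is injective and nonzero on $Q_w$. The *leading vertex* of a nonzero vector is the point of its support where $\lambda$ is largest.

By Gaussian elimination, $Z^0$ has a basis with distinct leading vertices and leading coefficients $1$. Let $H$ be the set of its leading vertices that lie in $U$. The corresponding basis vectors have independent restrictions to $U$, and the other basis vectors vanish on $U$. Hence $|H|=\rho(U)$.

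Let $A'$ attain both maxima on the right of (5). Form $A$ by appending the row $(z^{\lambda_1},\dots,z^{\lambda_w})$ to $A'$. Write vectors in $\mathbb R^{Q_r}$ as pairs, according to whether $v_r=0$ or $v_r=1$, and multiply the second component by $z^{\lambda_0}$. After this invertible change of coordinates,

$$
E_A\zeta=\Big(\sum_h\zeta(h)s_{A'}(h),\ \sum_hz^{\lambda(h)}\zeta(h)s_{A'}(h)\Big).
$$

Let $z\to\infty$, and consider four kinds of vectors in $E_AZ+\sum_{h\in B}T_A(h)$.

- If the basis vector $\zeta$ has leading vertex $u\in H$, then $z^{-\lambda(u)}E_A\zeta\to(0,s_{A'}(u))$.
- If $\zeta\in Z^0$ vanishes on $U$, then $E_A\zeta\to(E_{A'}\zeta,0)$.
- For $h\in B$, the span of $s_A(h)$ and $M_rs_A(h)$ contains both $(s_{A'}(h),0)$ and $(0,s_{A'}(h))$.
- For $h\in B$ and $i<r$, a multiple of $M_is_A(h)$ tends to $(0,M_is_{A'}(h))$ if $h\in U$, and to $(M_is_{A'}(h),0)$ otherwise.

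These limits span the direct sum of the two spaces whose dimensions appear on the right of (5). ∎

**Lemma 4 (An exact cut).** *Let $B\subseteq C_w$, $k=|B|$ and $s=\dim Z^0$. For all integers $1\le k_1\le k-1$ and $1\le s_1\le s-1$, there is a half-space $U$ with $|U\cap B|=k_1$ and $\rho(U)=s_1$.*

*Proof.* Given $1\le q\le k$, choose $B'\subseteq B$ of size $q$, with $0\in B'$ if $0\in B$. Put $a_j=1$ if $e_j\in B'$ and $a_j=2$ otherwise. Then

$$
B'\cup\{0\}=\{h:a\cdot h<3/2\}
$$

is a half-space with exactly $q$ marked vertices and at most one unmarked vertex.

Taking $q=k_1$ gives a half-space $U^0$ with $k_1$ marked vertices and $\rho(U^0)\le1\le s_1$. Taking $q=k-k_1$ and passing to the complement gives a half-space $U^1$ with $k_1$ marked vertices and $\rho(U^1)\ge s-1\ge s_1$.

Call the hyperplanes $(h-h')^\perp$, for distinct $h,h'\in Q_w$, *walls*. A vector $a$ outside the walls orders $Q_w$ by decreasing value of $a\cdot h$, and every initial segment of this order is a half-space. Let $U(a)$ be the shortest initial segment with $k_1$ marked vertices. Choose $a^0$ and $a^1$ whose orders have $U^0$ and $U^1$, respectively, as initial segments. Then $\rho(U(a^0))\le s_1$.

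Suppose first that $\rho(U(a^1))\le s_1$. Extend $U(a^1)$ to $U^1$ one vertex at a time. Every intermediate segment has $k_1$ marked vertices, and one of them has $\rho=s_1$.

Otherwise, join $a^0$ to $a^1$ by a polygonal path that crosses one wall at a time. At a crossing, all tied pairs of vertices have parallel differences. No three vertices of a cube are collinear, so the order changes by swaps of disjoint adjacent pairs.

Only a swap involving the last vertex of $U(a)$ can change $U(a)$. Such a swap adds one unmarked vertex, removes one, or affects only marked vertices. Thus $\rho(U(a))$ changes by at most one at each crossing. It starts at most $s_1$ and ends above $s_1$, so it takes the value $s_1$. ∎

**Proof of Theorem 2.** The space defining $R_r$ is spanned by $\dim Z+rk$ vectors in $\mathbb R^{Q_r}$, which gives the upper bound.

*Reduction to the square case.* It suffices to treat

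$$
\dim Z+rk=2^r. \tag{6}
$$

If the left side is larger, shrink $Z$ while keeping the required point masses. This is possible because (3) gives $2^r-rk\ge\max\{k,1\}$. If the left side is smaller, embed $Q_w$ in $Q_{w+r}$ by appending zeros, and enlarge $Z$. Independence of the enlarged list of vectors implies independence of the original list.

We prove the square case by induction on $r$, for all $w$. If $r=0$, then $Z$ is spanned by a point mass, which $E_A$ maps to $1$.

*Choice of the cut.* Let $r\ge1$, and set

$$
k_1=\lceil k/2\rceil,\quad k_0=\lfloor k/2\rfloor,\quad
s_1=2^{r-1}-rk_1-k_0,\quad s_0=2^{r-1}-rk_0-k_1 .
$$

By (6), $s_0+s_1=s:=\dim Z^0$. We find a half-space $U$ with $|U\cap B|=k_1$ and $\rho(U)=s_1$.

- If $k=0$, choose $h_*$ with $\delta_{h_*}\in Z$, and order the cube by a linear functional so that $h_*$ is last. On initial segments that omit $h_*$, the function $\rho$ takes every value from $0$ to $s-1=2^r-1$. Choose such a segment with $\rho=s_1=2^{r-1}$.
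- If $k=1$, then $s_1=2^{r-1}-r\ge0$ and $s_0=2^{r-1}-1\ge0$. Order the cube so that the marked vertex is first. On nonempty initial segments, $\rho$ takes every value from $0$ to $s$.
- If $k\ge2$, then (3) gives $s\ge r+1$. Since $s_0-s_1\in\{0,r-1\}$, both $s_0$ and $s_1$ are at least $1$. Lemma 4 applies.

*The two subproblems.* Apply Lemma 3 to $U$. We have $\dim Z^-=k+s_0$ and $\dim\Delta_{B\cup H}=k+s_1$. Moreover,

$$
(k+s_0)+(r-1)k_0=(k+s_1)+(r-1)k_1=2^{r-1},
$$

so both subproblems are square.

Both subspaces contain a point mass. For $k\ge1$ they contain $\Delta_B$. For $k=0$ we have $\delta_{h_*}\in Z^-$ and $H\neq\varnothing$.

It remains to check (3) for $(k_1,r-1)$, which implies it for $(k_0,r-1)$. If $k\le2$, then $k_1\le1$. If $k\ge3$, then (3) forces $r\ge5$, and we need $(k_1+1)r\le2^{r-1}$.

- For $r=5$ we have $k\le4$, and $3\cdot5\le16$.
- For $r=6$ we have $k\le8$, and $5\cdot6\le32$.
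- For $r\ge7$, use $2(k_1+1)r\le(k+3)r$. If $k+1\ge2r$, this is at most $(k+1)(r+1)\le2^r$. Otherwise it is at most $(2r+1)r\le2^r$.

By induction, both terms on the right of (5) equal $2^{r-1}$. ∎

## Appendix C. Four Units Below Two

The exception in Fact 1 makes Lemma 2 lose one dimension when $(n,w)=(4,2)$. We treat this case directly from (4).

**Lemma 5.** *Let $(n,w)=(4,2)$ and $Z=\mathbb R^{Q_2}$. There are a matrix $A$ and a positive product vector $\mu$ for which the right side of (4) is $16$.*

*Proof.* Let $A$ have columns

$$
\alpha=(3/2,\ 6/5,\ 2,\ 3),\qquad\beta=(3,\ 5/3,\ 3,\ 2),
$$

and take $(\mu_{00},\mu_{01},\mu_{10},\mu_{11})=(1,\varepsilon,\varepsilon^2,\varepsilon^3)$.

Identify linear functionals on $\mathbb R^{Q_4}$ with polynomials $F(t_1,\dots,t_4)$ that are affine in each variable. Put $t^{00}=(1,1,1,1)$, $t^{10}=\alpha$, $t^{01}=\beta$ and $t^{11}=(\alpha_i\beta_i)_i$. The functional $F$ takes the value $F(t^h)$ on $s_A(h)$. On $M_is_A(h)$ it takes the value $g^h_i:=(t_i\partial_iF)(t^h)$.

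Suppose that $F$ annihilates the space in (4). Then $F$ vanishes at all four points $t^h$. Also, for each $i$, the vector $(\mu_hg_i^h)_h$ is orthogonal to the affine functions on $Q_2$. Hence

$$
g^{00}=\varepsilon^3g^{11},\qquad g^{01}=-\varepsilon^2g^{11},\qquad g^{10}=-\varepsilon g^{11}. \tag{7}
$$

Change variables by

$$
x_i(t_i)=\frac{(t_i-\alpha_i)(\beta_i-1)}{(t_i-1)(\beta_i-\alpha_i)},\qquad
G(x)=\frac{F(t)}{\prod_i(t_i-1)} .
$$

Since $x_i$ is a nonconstant affine function of $1/(t_i-1)$, the function $G$ is a polynomial that is affine in each variable. Its quartic coefficient vanishes because $F(t^{00})=0$. Its cubic coefficients are then fixed nonzero multiples of the entries of $g^{00}$. The points $\alpha$ and $\beta$ become $(0,0,0,0)$ and $(1,1,1,1)$.

The polynomial $f(\tau)=G(\tau,\tau,\tau,\tau)$ has degree at most three and vanishes at $0$ and $1$. Its cubic coefficient therefore equals $f'(0)+f'(1)$. Put $\omega_i=1/(\alpha_ix_i'(\alpha_i))$. By the chain rule, $f'(0)$ is a fixed nonzero multiple of $\omega\cdot g^{10}$, and $f'(1)$ is linear in $g^{01}$. Thus $\omega\cdot g^{10}$ is a fixed linear form in $(g^{00},g^{01})$. For $F$ of unit norm, (7) now gives

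$$
\omega\cdot g^{11}=O(\varepsilon).
$$

Suppose that an annihilator of unit norm exists for a sequence $\varepsilon\to0$. A subsequential limit $F\ne0$ vanishes at the four points and satisfies

$$
g^{00}=g^{01}=g^{10}=0,\qquad\omega\cdot g^{11}=0 .
$$

The corresponding $G$ has no terms of degree $0$, $1$, $3$ or $4$, and its gradient vanishes at $(1,1,1,1)$. The gradient condition imposes four independent equations on the six quadratic coefficients, so

$$
G=c_1(x_1-x_2)(x_3-x_4)+c_2(x_1-x_3)(x_2-x_4).
$$

The two remaining conditions read $G(y)=0$ and $\nu\cdot\nabla G(y)=0$, where

$$
y_i=x_i(\alpha_i\beta_i)=\frac{\alpha_i(\beta_i-1)^2}{(\alpha_i\beta_i-1)(\beta_i-\alpha_i)},\qquad
\nu_i=\omega_i\alpha_i\beta_i\,x_i'(\alpha_i\beta_i)=\frac{\beta_i(\alpha_i-1)^2}{(\alpha_i\beta_i-1)^2}.
$$

Here $y=(8/7,\ 8/7,\ 8/5,\ -3/5)$, $\nu_1=3/49$ and $\nu_2=1/15$. The first condition gives $c_2=0$. The second then gives $c_1(\nu_1-\nu_2)(y_3-y_4)=0$, so $c_1=0$. This contradicts $F\neq0$. Hence the rank is $16$ for all sufficiently small $\varepsilon>0$. ∎

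## Appendix D. Proof of the Dimension Theorem and Its Corollaries

**Proof of Theorem 1.** The chain rule and the ambient dimension give the upper bound in (1). We prove the lower bound by downward induction on $l$. Write

$$
n=n_l,\qquad w=n_{l+1},\qquad k=w+1,\qquad D=D_{l+1},\qquad\kappa=\Big\lfloor\frac{2^n}{n+1}\Big\rfloor-1 .
$$

If layer $l+1$ is the top, then $D=k$. Otherwise the induction hypothesis gives

$$
D\ge\min\{2k,2^w\}. \tag{8}
$$

Let $Z$ be the subspace from Lemma 2.

*Case 1: $k\le\kappa$.* Theorem 2 applies with $r=n$ and $B=C_w$, and gives (1).

*Case 2: $(n,k)=(4,3)$.* By Lemma 5, the sixteen vectors

$$
s_A(h),\qquad M_iE_A\mu,\qquad M_iE_A(h_j\mu)
$$

are independent for some $A$ and some positive product vector $\mu$. If layer $l+1$ is the top, it attains this $\mu$ with a three-dimensional Jacobian image. Lemma 1 then gives $D_l\ge15$, as required.

Otherwise $D=4$ by (8), so the values of $m_{l+1}$ at full-rank parameters contain an open set. The determinant of the sixteen vectors is a nonzero polynomial in $\mu$, and hence is nonzero somewhere on that set. Lemma 1 gives $D_l=16$.

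*Case 3: $k>\kappa$ and $(n,k)\ne(4,3)$.* The tensors $s_A(h)$, for $h\in C_w$, can serve as $k$ general rank-one tensors. Indeed, a diagonal scaling in each factor moves one general tensor to $s_A(0)$, and positive matrices $A$ are Zariski dense. Fact 1 and Lemma 2 give

$$
D_l\ge\min\{k(n+1),2^n\}.
$$

This proves (1) if layer $l+1$ is the top or if $k(n+1)\ge2^n$.

In the remaining situation we have $k=\kappa+1$, $n\ge5$ and $w\ge4$. By (8), $D\ge2\kappa+2$. We show that $R_n(Z,C_w)=2^n$.

Suppose that $n\ge6$, and put $e=2^n-\kappa(n+1)$, so that $e\le2n+1$. For $n=6$ we have $e=\kappa=8$. For $n\ge7$ we have $\kappa\ge2n-1$. In both cases $e\le\kappa+2$, and therefore $D+n\kappa\ge2^n$. Theorem 2, with any $\kappa$ vertices of the corner marked, gives rank $2^n$.

Suppose that $n=5$. Then $w=4$ and $D\ge10$. Apply Lemma 3 with $B=C_4$ and the half-space $U=\{0,e_1,e_2\}$. Since $U\subseteq B$, we have $Z^-=Z$ and $H=\varnothing$. Thus

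$$
R_5(Z,C_4)\ge R_4(Z,\{e_3,e_4\})+R_4(\Delta_{C_4},\{0,e_1,e_2\}).
$$

The first term is $16$ by Theorem 2. In the second, the three tangent spaces span dimension $14$ by Fact 1. The tensors $s_A(e_3)$ and $s_A(e_4)$ vary independently of these spaces and of each other, and each ranges over a spanning set. They can be chosen to add two more dimensions, so the total is $32$.

This proves (1). Iterating it from $D_L=n_L+1$ and subtracting one gives (2). ∎

**Proof of Corollary 1.** Formula (2) shows that statements 1 and 2 are equivalent. The Fisher information is $J^\top\operatorname{diag}(p_\theta)^{-1}J$, where $J$ is the Jacobian of $p_\theta$. It has the same rank as $J$, so statements 2 and 3 are equivalent.

Assume statement 2, and use exponentiated parameters. The set where $J$ has deficient rank is semialgebraic of dimension less than $P$, and so is its image $N$. The parametrization is an immersion almost everywhere, so the preimage of $N$ has measure zero. Every fiber over $\mathcal M\setminus N$ is discrete and semialgebraic, hence finite. This gives statement 4.

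If statement 2 fails, the constant rank theorem gives a fiber of positive dimension through almost every $\theta$. ∎

**Proof of Corollary 2.** With equal widths, the inner minimum in (2) is attained at $l=0$, which gives the formula. A semialgebraic subset of the simplex has nonempty interior exactly when its dimension is $2^n-1$.

For $L<L_n$, the dimension at depth $L+1$ is strictly larger than at depth $L$. Taking the closure does not change the dimension of a semialgebraic set. The preimage of the depth-$L$ closure under the deeper parametrization therefore contains no open set. It is semialgebraic in the exponentiated parameters, so it has measure zero. ∎
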